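# Maximum Margin Separations in Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A separation of two sets of vertices by shortest path closed sets may leave a part of the graph unclassified. We ask how large the classified part and the margin can be in a random $d$-regular graph on $n$ vertices, for fixed $d\ge 3$. We prove that, with high probability, the largest proper closed set has $\Theta(n^{1/3})$ vertices, and that every proper closed set induces a tree up to $O(\log^3 n)$ edges. The maximum margin between two given vertices is $\frac14\log_{d-1}n+O(\log\log n)$, which is asymptotically a quarter of their distance. The closed sets needed to attain this margin have only $n^{1/4+o(1)}$ vertices. Nevertheless, the maximum margin algorithm of Seiffarth, Horváth, and Wrobel enlarges both of them to size $\Theta(n^{1/3})$, however it breaks ties. Its coverage is therefore optimal up to a constant factor.

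**Keywords:** closure systems · maximum margin separations · geodesic convexity · random regular graphs

## 1 Introduction

Seiffarth, Horváth, and Wrobel [14] proposed to classify the elements of a finite closure system by extending two training sets to disjoint maximal closed sets. In [15] they defined a *margin* for such separations and maximized it by a greedy algorithm. The two output sets need not exhaust the ground set, and the fraction of elements that receive a label is called the *coverage*. For the shortest path closure on trees the coverage is 1. In the experiments of [15], however, it falls to about 0.38 when random edges are added until there are 1.5 edges per vertex.

This observation leads to the question studied here. *How much of a sparse random graph can be classified by closed sets, and how much of the loss is caused by the algorithm?* We answer it for random $d$-regular graphs. This model differs from the one in the experiments, but for $d=3$ it has the same edge density.

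The size of a largest proper closed set is known as the *convexity number* of a graph [6]. It is NP-hard to compute [10], even for bipartite graphs [8]. For sparse random graphs, the closest work is that of Marc and Šubelj [12]. They grow closed sets by adding random neighbors and find, by simulations and an approximate calculation, that the closure expands abruptly after logarithmically many steps. For random regular graphs, Benjamini et al. [1] determine the limiting probability that two vertices are joined by a unique shortest path, which is then a closed set. The standard fact that typical balls of size $o(\sqrt n)$ are trees (see [1, Lemma 2.1]) yields closed sets of size $n^{1/4-o(1)}$. We are not aware of a better lower bound, or of an upper bound of the form $n^{1-\varepsilon}$, in the literature.

We show that the convexity number is $\Theta(n^{1/3})$ with high probability. Thus every separation has coverage $O(n^{-2/3})$. Started from two given vertices, the algorithm of [15] attains this order. We also determine the maximum margin. In Euclidean space two points can be separated at half their distance from each, whereas here only a quarter is possible. More generally, if two training examples of the same class have distance $\Delta$, then the margin is at most $\frac14(\log_{d-1}n-\Delta)+O(\log\log n)$.

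A heuristic count explains the two exponents. A tree-like ball with $m$ vertices contains about $m^2$ pairs at distance about $2\log_{d-1}m$. Each pair is joined by a second path of at most that length with probability about $m^2/n$. So there are about $m^4/n$ shortcuts. They first appear at $m\approx n^{1/4}$, which limits the margin, and they outnumber the vertices from $m\approx n^{1/3}$ on, which limits the coverage. A proof must also exclude closed sets of all other shapes, and it must control the distant vertices that the algorithm absorbs when it takes closures. For both purposes we show that large subsets of a proper closed set concentrate in small balls.

Section 2 fixes the notation and provides the probabilistic tools. Section 3 bounds the size and the cycle rank of closed sets. We treat the margin in Section 4 and the algorithm in Section 5. Section 6 lists some open problems.

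## 2 Preliminaries

**Closed Sets and Margins** Let $G=(V,E)$ be a connected graph with shortest path distance $\mathrm{dist}$. A set $S\subseteq V$ is *closed* if it contains every shortest path between any two of its vertices [9], and *proper* if $S\neq V$. The smallest closed superset of $X$ is denoted by $\rho(X)$. A non-empty set $S$ is *isometric* if the induced subgraph $G[S]$ is connected and its distances agree with those in $G$. Non-empty closed sets are isometric.

A *separation* of non-empty sets $A,B\subseteq V$ is a pair of disjoint closed sets $C_A\supseteq A$ and $C_B\supseteq B$. Its *coverage* is $|C_A\cup C_B|/|V|$. With the distance as linkage function, its *margin* in the sense of [15] is
$$\min\{\mathrm{dist}(\rho(A),V\setminus C_A),\ \mathrm{dist}(\rho(B),V\setminus C_B)\}.$$
We write $\mu^*(A,B)$ for the maximum margin of a separation of $A$ and $B$.

**Balls and Cycles** From now on $G$ is $d$-regular with $n$ vertices, where $d\ge3$ is fixed and $n$ is large. All constants depend on $d$ only. We put
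$$b=d-1,\qquad \log=\log_b,\qquad \lambda=\log n .$$
For an integer $r\ge 0$, let $N_r(X)$ be the set of vertices within distance $r$ of $X$. Then $|N_r(X)|\le 3|X|b^r$. For $U\subseteq V$, let $e(U)$ be the number of edges inside $U$ and $\partial U$ the set of edges leaving $U$.

The *cycle rank* $\kappa(H)$ of a graph $H$ is the number of its edges outside a spanning forest, and $\kappa(U)$ stands for $\kappa(G[U])$. The cycle rank does not increase when we pass to a subgraph. If two disjoint connected graphs $H_1,H_2$ are joined by $k\ge1$ edges, then the resulting graph has cycle rank
$$\kappa(H_1)+\kappa(H_2)+k-1. \tag{1}$$
The *surplus*
$$\sigma(X,r)=e(N_r(X))-|N_r(X)|+|X|$$
counts the edges of $G[N_r(X)]$ outside a breadth-first search (BFS) forest with root set $X$. Every subgraph of $G[N_r(X)]$ has cycle rank at most $\sigma(X,r)$.

**Random Regular Graphs** We choose $G$ uniformly among the simple $d$-regular graphs on $V=\{1,\dots,n\}$, with $dn$ even. An event holds *with high probability* (whp) if its probability tends to 1.

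Probabilities are computed in the *pairing model* [2]. Each vertex carries $d$ half-edges, and a uniform perfect matching of the half-edges defines a multigraph. Any property that holds whp in this model also holds whp for $G$. The partners of half-edges may be *exposed* in any adaptive order, and the matching on the unexposed half-edges remains uniform. In proofs that involve no exposure, we fix a simple graph having the properties already shown to hold whp.

The three lemmas below are of a standard kind. Let $K_0=27d^2$.

**Lemma 1.** *For a fixed set $X$ with $1\le|X|\le t$, an integer $r\geq 0$, and a real $k>0$, in the pairing model*
$$\Pr[\sigma(X,r)\ge k]\le\Big(\frac{K_0t^2b^{2r}}{kn}\Big)^k .$$

*Proof.* Expose the half-edges at the vertices of $N_r(X)$ in BFS order. This takes at most $M=3dtb^r$ steps. An edge counted by the surplus arises only if the partner belongs to an already discovered vertex of $N_r(X)$. Given the past, this has probability at most $M/n$: the bound is trivial for $M>n$, and otherwise at least $n$ partners are available. With $k'=\lceil k\rceil$, the probability of at least $k'$ such steps is at most $\binom M{k'}(M/n)^{k'}\le(3M^2/(kn))^{k'}$. This proves the claim if $3M^2\le kn$, and otherwise the claim is trivial. ∎

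In the next lemma, (b) appears in [11], (c) is a variant of [13, Lemma 3.2], and (d) is a theorem of Bollobás [3]. We include proofs of (a)–(c), which are valid also in the pairing model.

**Lemma 2.** *There is a constant $c_0>0$ such that the following hold whp.*

*(a) $\sigma(X,r)<k$ for all integers $t,r$, sets $X$ with $1\le|X|\le t$, and reals $k>0$ such that $k\log\frac{kn}{K_0t^2b^{2r}}\ge2t\lambda$. In particular, for all $X$ and $r$,*
$$\sigma(X,r)=O\big(|X|^2b^{2r}/n+|X|\lambda\big). \tag{2}$$

*(b) $\kappa(N_r(v))\le1$ for all $v\in V$ and $r\le\lambda/5$.*

*(c) $|\partial N_r(P)|\ge|P|b^r/2$ for all $P\subseteq V$ and $r$ with $|P|b^r\le n^{0.99}$.*

*(d) $|\partial U|\ge c_0\min\{|U|,n-|U|\}$ for all $U\subseteq V$. Consequently, $G$ is connected and has diameter $O(\lambda)$.*

*Proof.* (a) For $r>\lambda$ the condition forces $k>K_0n>|E|$. For $r\le\lambda$ and given $t$, apply Lemma 1 with the least admissible $k$. Each of the at most $n^t$ sets $X$ fails with probability at most $n^{-2t}$, and $(\lambda+1)\sum_{t\ge1}n^{-t}=o(1)$. For (2), take $t=|X|$ and $k=bK_0t^2b^{2r}/n+2t\lambda$.

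(b) By Lemma 1 with $k=2$ and $r=\lfloor\lambda/5\rfloor$, a given vertex fails with probability $O(n^{-6/5})$.

(c) Let $\eta=10^{-3}$. Since $\sigma(U,0)=e(U)$, the probability that some non-empty $U$ with $|U|\le3n^{0.99}$ has $e(U)\ge(1+\eta)|U|$ is at most
$$\sum_{1\le u\le3n^{0.99}}(3n/u)^u(K_0u/n)^{(1+\eta)u}=o(1).$$
Assume that there is no such $U$ and that (a) holds. Put $p=|P|\geq 1$, $U_i=N_i(P)$, $u_i=|U_i|$, and $\xi_i=\max\{0,e(U_i)-u_i\}$ for $i\le r$.

For $i\le17$ we have $\xi_i\le3\eta pb^i$. For $i\ge18$, the number $k=pb^i/i^2$ satisfies $k\ge400p$ and $\log\frac{kn}{K_0p^2b^{2i}}\ge\lambda/200$. So (a) gives $\xi_i\le\sigma(P,i)<pb^i/i^2$. Altogether,
$$\sum_{i\le r}\xi_ib^{-i}\le(54\eta+1/17)\,p\le p/8 .$$
All edges meeting $U_i$ lie inside $U_{i+1}$. Hence $e(U_{i+1})\ge du_i-e(U_i)$, and thus $u_{i+1}\ge bu_i-\xi_i-\xi_{i+1}$. Dividing by $b^{i+1}$ and summing gives $u_r\ge\frac34pb^r$. Finally, $|\partial U_r|=du_r-2e(U_r)\ge u_r-2\xi_r\ge pb^r/2$. ∎

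**Lemma 3.** *Let $F$ be a simple graph with $f$ edges whose number of points is even and at most $M$. A uniform perfect matching of the points contains no edge of $F$ with probability at most $\exp(-f/(2M))$.*

*Proof.* We use induction on the number of points, the case $f=0$ being trivial. Expose the partner of a point of maximum degree $D$. The pair is not in $F$ with probability at most $\exp(-D/M)$. Deleting the two points removes at most $2D$ edges. Hence the rest of the matching avoids $F$ with probability at most $\exp(-(f-2D)/(2M))$. ∎

## 3 Closed Sets in Random Regular Graphs

We begin with isometric sets. If such a set contains many distant pairs, then it must avoid many potential shortcuts. The next lemma shows that this is too unlikely to happen anywhere in the graph. Let $\delta=1/(1000d^2)$, and fix a constant $K\ge1$ with $2bd^2\exp(-K/(40d))\le1/2$.

**Lemma 4.** *Whp the following holds for every isometric set $S$ of size $m$ with $\lambda\le m\le n^{0.95}$ and every $P\subseteq S$ of size $p\ge1$. If $r$ is the least integer with $p^2b^{2r}\ge Knm$, then at least $\delta p^2$ pairs in $P\times P$ have distance at most $2r+1$.*

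*Proof.* Fix sets $P\subseteq S$ of such sizes. Note that $r\ge1$, $pb^r\le n^{0.99}$, and $m\le n^{-0.025}pb^r$. First expose all half-edges at $S$, which reveals $G[S]$. Then expose all half-edges at vertices of distance less than $r$ from $P$, which reveals the sets $N_r(u)$ for $u\in P$. Let $Y$ be the set of unexposed half-edges at $N_r(P)$.

Call $(S,P)$ *critical* if $G[S]$ is connected, fewer than $\delta p^2$ pairs in $P\times P$ have distance at most $2r+1$ in $G[S]$, and $|Y|\ge pb^r/3$. This event is determined by the exposed edges. At most $dm$ edges of $\partial N_r(P)$ have been exposed, all in the first stage. So Lemma 2(c) implies $|Y|\ge pb^r/2-dm\ge pb^r/3$. It therefore suffices to show that whp there is no critical pair with $S$ isometric.

Suppose that $(S,P)$ is critical. Assign to each half-edge in $Y$ an *owner* $u\in P$ such that the half-edge lies at $N_r(u)$. A vertex owns at most $3db^r$ half-edges. Let $F$ join two elements of $Y$ if their owners have distance greater than $2r+1$ in $G[S]$. The number of edges of $F$ is at least
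$$\tfrac12\big(\tfrac19-9d^2\delta\big)p^2b^{2r}\ge Knm/20 .$$
If the matching contains an edge of $F$, then the two owners have distance at most $2r+1$ in $G$, and $S$ is not isometric. By Lemma 3,
$$\Pr[(S,P)\text{ critical and }S\text{ isometric}]\le\Pr[G[S]\text{ connected}]\cdot\exp(-Km/(40d)).$$

Every connected set of size $m$ is the vertex set of a walk of length $2(m-1)$. Hence there are always at most $nd^{2m}\le(bd^2)^m$ such sets, where we used $m\ge\lambda$. Each has $2^m$ subsets. By the choice of $K$, the sum of the above probabilities over all $(S,P)$ is at most $\sum_{m\ge\lambda}2^{-m}=o(1)$. ∎

Next we show that so many close pairs can occur only if many vertices lie in one ball. The proof turns pairs with private midpoints into a dense minor. This idea comes from work on balls in minor-free graphs [7,5]. Here the surplus bound takes the place of the excluded minor.

**Lemma 5.** *There is a constant $K_1$ such that whp the following holds for all $S$ and $P$ as in Lemma 4. If $q=p^2/m\ge K_1$, then some ball $N_R(v)$ with $b^{2R}=O(n/q)$ contains $\Omega(p\log q/\lambda)$ vertices of $P$.*

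*Proof.* Take $r$ from Lemma 4 and put
$$R=r+1,\qquad t=\Big\lceil\frac{64\lambda}{\delta\log q}\Big\rceil,\qquad k=\frac{\delta t^2}{16}.$$
Then $b^{2R}\le Kb^4n/q$. Since $q\le n$, we have $t\ge64/\delta$ and $t=O(\lambda/\log q)$. If $K_1$ is large enough, then $kn/(K_0t^2b^{2R})\ge\sqrt q$. As $k\log\sqrt q\ge2t\lambda$, Lemma 2(a) gives
$$\sigma(X,R)<k\quad\text{whenever }1\le|X|\le t. \tag{3}$$

Suppose for contradiction that every ball of radius $R$ contains fewer than $p/(2t)$ vertices of $P$. In particular, $p>2t$. For any two distinct vertices of $P$ at distance at most $2r+1$, fix a shortest path between them and a *midpoint* on it within distance $R$ of both ends.

Draw $u_1,\dots,u_t$ from $P$ independently and uniformly. Call $\{i,j\}$ *private* if $1\le\mathrm{dist}(u_i,u_j)\le2r+1$ and no $u_h$ with $h\notin\{i,j\}$ is within distance $R$ of their midpoint. By Lemma 4, the first condition has probability at least $\delta-1/p\ge\delta/2$. Given such $u_i$ and $u_j$, the second has probability at least $1/2$. Hence some outcome has at least $\frac\delta4\binom t2\ge k$ private pairs.

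For this outcome, let $X=\{u_1,\dots,u_t\}$ and take a BFS forest of $G[N_R(X)]$ rooted at $X$. Let $\{i,j\}$ be private with midpoint $v$. If $w$ lies on the fixed path between $u_i$ and $v$, then for $h\notin\{i,j\}$,
$$\mathrm{dist}(w,u_h)>R-\mathrm{dist}(w,v)\ge\mathrm{dist}(w,u_i).$$
The same holds with $u_j$ on the other part of the path. So every vertex of the path belongs to the tree of $u_i$ or to that of $u_j$, and some edge of the path joins these two trees. Different private pairs give different pairs of trees, because privacy implies $u_h\notin\{u_i,u_j\}$ for $h\notin\{i,j\}$. Thus $\sigma(X,R)\ge k$, contradicting (3). ∎

**Proposition 6.** *Whp every isometric set $S$ with $|S|\le n^{0.95}$ satisfies $|S|=O(n^{1/3})$ and $\kappa(S)\le\lambda^3$.*

*Proof.* Suppose that $m=|S|\ge n^{1/3}$, and apply Lemma 5 with $P=S$. Then $q=m$ and $\log q\ge\lambda/3$. So a ball of size $O(\sqrt{n/m})$ contains $\Omega(m)$ vertices, which gives $m=O(n^{1/3})$.

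Now suppose that $\kappa=\kappa(S)>\lambda^3$. Deleting a vertex of degree one from $G[S]$ preserves both isometry and cycle rank. We may thus assume that $G[S]$ has minimum degree at least two. In a BFS tree of $G[S]$, every vertex then lies on the path from the root to an end of one of the $\kappa$ non-tree edges. Hence $m=|S|=O(\kappa\lambda)$ by Lemma 2(d). Also, $m\ge2\kappa/d\ge\lambda$.

We cover most of $S$ by balls. As long as the uncovered part $P$ has at least $\kappa/(2d)$ vertices, we have $q=|P|^2/m=\Omega(\kappa/\lambda)$. Lemma 5 then provides a ball of radius $R$ with $b^{2R}=O(n\lambda/\kappa)$ that covers a fraction $\Omega(1/\lambda)$ of $P$. Since $m=O(\kappa\lambda)$, the process stops after $O(\lambda\log\lambda)$ rounds.

Let $X$ be the set of centers and $R$ the largest radius used. Deleting a vertex lowers the cycle rank by at most $d$, so $\kappa(S\cap N_R(X))\ge\kappa/2$. By (2),
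$$\kappa/2\le\sigma(X,R)=O\big((\lambda\log\lambda)^2\lambda/\kappa+\lambda^2\log\lambda\big)=O(\lambda^2\log\lambda).$$
This contradicts $\kappa>\lambda^3$. ∎

For closed sets, the restriction on the size can be removed by a local argument.

**Lemma 7.** *Whp every proper closed set has $O(n^{0.9})$ vertices.*

*Proof.* Let $S$ be non-empty, proper, and closed, and put $\ell=\lfloor\lambda/10\rfloor-1$. For $u\in S$, the set $S\cap N_{2\ell+2}(u)$ is connected. Suppose that a connected set $T\subseteq N_{2\ell+2}(u)\setminus S$ is joined to it by $k\ge1$ edges. Then (1) and Lemma 2(b) give
$$\kappa(T)+k\le2. \tag{4}$$
For an edge $uw$ with $u\in S$ and $w\notin S$, let $T_{uw}$ be the set of vertices within distance $\ell$ of $w$ in $G-S$.

We claim that $|T_{uw}|\ge b^\ell/2$. Consider a BFS tree of $T_{uw}$ rooted at $w$. By (4), apart from $uw$ and the tree edges, at most one edge lies inside $T_{uw}$ or joins it to $S$. Without such an edge there are $b^\ell$ vertices at depth $\ell$. An extra edge to $S$ reduces this number by at most $b^{\ell-1}$. An extra edge inside $T_{uw}$ does not meet the root, as $G$ is simple, and so reduces it by at most $2b^{\ell-2}$. The claim follows.

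No vertex $v$ belongs to $T_{uw}$ for three different edges $uw\in\partial S$. Otherwise, take three paths of length at most $\ell$ in $G-S$ from $v$ to the outer ends of these edges. Their union violates (4), with $u$ the inner end of any of the three edges.

Hence $n-|S|\ge|\partial S|b^\ell/4\ge\frac14c_0b^\ell\min\{|S|,n-|S|\}$. Since $c_0b^\ell>4$, the minimum is $|S|$. Thus $|S|=O(n/b^\ell)=O(n^{0.9})$. ∎

**Theorem 8.** *Whp every proper closed set $S$ satisfies $|S|=O(n^{1/3})$ and $\kappa(S)\le\lambda^3$. In particular, every separation has coverage $O(n^{-2/3})$.*

*Proof.* By Lemma 7, Proposition 6 applies to every non-empty proper closed set. Both sets of a separation are of this kind. ∎

## 4 The Maximum Margin

A separation of large margin contains large balls around the training examples. We now bound the radii of any two balls inside a proper closed set.

Given a half-edge at a vertex $v$, its *cone of height $s$* is the set of end vertices of the non-backtracking walks of length $s$ from $v$ that do not start with this half-edge. The cone is *full* if it has $b^s$ elements. In particular, $\{v\}$ is a full cone of height 0. The following lemma adapts the diameter argument of Bollobás and Fernandez de la Vega [4].

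**Lemma 9.** *Whp any two full cones $P,Q$ of heights $s,s'\le0.4\lambda$ satisfy*
$$\mathrm{dist}(P,Q)\le\lambda+2\log\lambda+3-s-s' .$$

*Proof.* Fix the two half-edges and the heights, and let $a=\lceil\lambda/2+\log\lambda\rceil$. Determine $P$ and $Q$ by exposing $O(n^{0.4})$ edges, and suppose that both are full. Next expose the half-edges at all vertices of distance less than $a-s$ from $P$ or less than $a-s'$ from $Q$. This reveals $U=N_{a-s}(P)$ and $U'=N_{a-s'}(Q)$. The claimed bound holds if these sets intersect or are joined by an edge.

If they are disjoint and the property in Lemma 2(c) holds, then each carries at least $b^a/2-O(n^{0.4})\ge b^a/3$ unexposed half-edges. Given any exposure with this many, Lemma 3 bounds the probability of no edge between $U$ and $U'$ by
$$\exp\big(-b^{2a}/(18dn)\big)\le\exp\big(-\lambda^2/(18d)\big).$$
A union bound over the $O(n^2\lambda^2)$ choices completes the proof. ∎

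**Theorem 10.** *Whp the following holds for all vertices $x,z$, not necessarily distinct, and all integers $r,r'\ge0$. If $N_r(x)\cup N_{r'}(z)$ lies in a proper closed set, then*
$$\mathrm{dist}(x,z)+2r+2r'\le\lambda+O(\log\lambda).$$

*Proof.* Let $S$ be the closed set. By Lemma 2(c), a ball of radius $\lfloor0.4\lambda\rfloor$ has $\Omega(n^{0.4})$ vertices. So Theorem 8 gives $r,r'\le0.4\lambda$. Let $j$ be the least integer with $b^{j-1}/(2d)\ge2\lambda^3+3$. Then $j=O(\log\lambda)$, and by Lemma 2(c) there are at least $2\lambda^3+3$ vertices at distance exactly $j$ from any given vertex.

Suppose that $r\ge j$. In a BFS tree of $G[S]$ rooted at $x$, mark $z$ and the ends of all non-tree edges. By Theorem 8, at most $2\lambda^3+1$ vertices are marked. So at least two of the subtrees rooted at depth $j$ contain no marked vertex. Call them *$x$-branches*. An $x$-branch contains neither $x$ nor $z$, and it is attached to the rest of $G[S]$ by a single edge at its root. Since $N_r(x)\subseteq S$, its vertices at depth $r$ form a full cone of height $r-j$. If $r'\ge j$, define *$z$-branches* symmetrically.

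If both kinds are defined, then some $x$-branch is disjoint from some $z$-branch. Indeed, each branch is the side of a bridge of $G[S]$ that avoids $x$, so any two branches are nested or disjoint. A $z$-branch meeting two $x$-branches therefore contains both, and two disjoint $z$-branches cannot both do so.

Choose one branch of each kind that is defined, disjoint if there are two. If $r\ge j$, let $v$ be the root of the $x$-branch, $P$ its cone, and $s=r-j$. Otherwise let $v=x$, $P=\{x\}$, and $s=0$. Define $v',Q,s'$ in the same way for $z$. As $S$ is isometric and a branch can be left only through its root,
$$\mathrm{dist}(P,Q)=s+\mathrm{dist}(v,v')+s'\ge s+s'+\mathrm{dist}(x,z)-2j .$$
Now Lemma 9, together with $s\ge r-j$ and $s'\ge r'-j$, gives
$$\mathrm{dist}(x,z)+2r+2r'\le\lambda+2\log\lambda+3+6j.\qquad∎$$

The matching lower bound for the margin uses only the local tree structure.

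**Lemma 11.** *Fix distinct vertices $x,y$, and let $r=\lfloor\lambda/4-\omega\rfloor\geq 0$ with $\omega\to\infty$. Whp $\mathrm{dist}(x,y)>0.9\lambda$, the balls $N_{2r}(x)$ and $N_{2r}(y)$ induce trees, and $N_r(x)$ and $N_r(y)$ are closed.*

*Proof.* By symmetry, $\Pr[\mathrm{dist}(x,y)\le0.9\lambda]\le3n^{0.9}/(n-1)$. By Lemma 1 with $k=1$, the ball $N_{2r}(x)$ fails to induce a tree with probability $O(b^{4r}/n)=o(1)$. A shortest path between two vertices of $N_r(x)$ has length at most $2r$ and hence stays in $N_{2r}(x)$. It is therefore the tree path, which lies in $N_r(x)$. The same applies to $y$. ∎

**Theorem 12.** *(i) Whp all non-empty $A,B\subseteq V$ with disjoint closures satisfy*
$$\mu^*(A,B)\le\tfrac14(\lambda-\Delta)+O(\log\lambda),$$
*where $\Delta\geq 0$ is the largest distance between vertices that both lie in $A$ or both lie in $B$.*

*(ii) For fixed distinct vertices $x,y$ and any $\omega\to\infty$, whp $\mu^*(\{x\},\{y\})\ge\lambda/4-\omega$.*

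*Proof.* For (i), assume that $\Delta=\mathrm{dist}(x,z)$ with $x,z\in A$. In a separation of margin $\mu$, the proper closed set $C_A$ contains $N_{\mu-1}(x)\cup N_{\mu-1}(z)$. Now apply Theorem 10. For (ii), the two closed balls of Lemma 11 form a separation of margin $r+1$. ∎

Two given vertices have distance $(1+o(1))\lambda$ whp [1], so their maximum margin is asymptotically a quarter of their distance. Moreover, two independent uniform vertices have distance at least $\lambda-\log\lambda$ whp. If a training set contains such a pair, then every separation has margin $O(\log\log n)$.

## 5 The Coverage of the Maximum Margin Algorithm

For $A=\{x\}$ and $B=\{y\}$, the algorithm of [15] takes the following form.

---

**Algorithm 1:** Maximum margin separation of two vertices [15]

1. Set $C_A\leftarrow\{x\}$ and $C_B\leftarrow\{y\}$.
2. In *phase* $s=1,2,\dots$, go through the vertices $f$ with $\mathrm{dist}(\{x,y\},f)=s$ in any order, skipping those already in $C_A\cup C_B$.
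3. Offer $f$ first to the set of the nearer training vertex (to $C_A$ in case of a tie) and, if it is refused, to the other set. A set $C$ accepts $f$ if $\rho(C\cup\{f\})$ is disjoint from the other set. In this case $C$ is replaced by $\rho(C\cup\{f\})$.
4. After the last phase, return $C_A$ and $C_B$.

---

By Theorem 12, refusals begin around phase $\lambda/4$. We show that most vertices are still accepted until phase $\lambda/3-O(1)$. The obstacle is that an accepted closure may contain distant vertices, which can cause many later refusals. Theorem 8 bounds the number of these vertices, and Theorem 10 bounds their distance.

**Theorem 13.** *Fix distinct vertices $x,y$. Whp, for every order within the phases, both sets returned by Algorithm 1 have $\Omega(n^{1/3})$ vertices.*

*Proof.* Put
$$r=\lfloor0.24\lambda\rfloor,\qquad R=\lfloor\lambda/3\rfloor-K_2,\qquad D=\lfloor0.54\lambda\rfloor,$$
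where $K_2$ is a large integer constant. We assume the conclusions of Lemma 11 for this $r$ and argue for $C_A$. The argument for $C_B$ is the same.

The balls $N_r(x)$ and $N_r(y)$ are closed and disjoint. By induction, during the first $r$ phases each set stays inside its ball and accepts every vertex offered to it. So after phase $r$ we have $C_A=N_r(x)$ and $C_B=N_r(y)$. Theorem 10 with $r'=0$ now shows that at all later times
$$C_A\subseteq N_D(x)\quad\text{and}\quad C_B\subseteq N_D(y).$$
Since $D+R<0.9\lambda$, the set $C_A$ never meets $N_R(y)$, and $C_B$ never meets $N_R(x)$.

Fix a BFS tree of $G$ rooted at $x$. Depths, parents, and children refer to this tree. Let $L_s$ be the set of vertices of depth $s$ that belong to $C_A$ after phase $s$. Then $|L_r|\ge b^r$. Fix $s$ with $r<s\le R$, and let $C$ be the value of $C_A$ after phase $s$. Call a vertex of $C$ *deep* if its depth exceeds $s$.

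*There are at most $2\lambda^4$ deep vertices.* The set $C$ is the closure of $x$ and the vertices accepted so far, all of which lie in $N_s(x)$. A deep vertex therefore has at least two neighbors in $C$, since otherwise deleting it would leave a smaller closed set containing these generators. As $C$ is closed and contains $x$, the BFS tree restricts to a spanning tree of $G[C]$. Every deep leaf of this tree is an end of one of the $\kappa(C)\le\lambda^3$ non-tree edges. Every deep vertex lies on the path from $x$ to such a leaf, and these paths have length at most $D\le\lambda$. This proves the claim.

Each vertex of $L_{s-1}$ has $b$ children, because $N_{2r}(x)$ induces a tree. Call such a child $f$ *lost* if $f\notin C$. A lost vertex was refused by $C_A$ in phase $s$. Since both sets only grow, $\rho(C\cup\{f\})$ meets $C_B$ after that phase, while $C\cup\{f\}$ does not. So $C\cup\{f\}$ is not closed, and some shortest path from $f$ to a vertex of $C$ leaves this set. The second vertex of that path is not in $C$, as otherwise the rest of the path would lie in $C$. Let $\pi_f$ be the initial part of the path up to its first vertex $v_f\in C$. We count the lost vertices in two cases.

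*Case 1: $v_f$ is not deep.* The path $\pi_f$ does not start with the edge to the parent of $f$, and it ends at depth at most $s$. So it descends along zero or more tree edges to a vertex $w$ of some depth $i\ge s$ and then uses a non-tree edge. Its length is at least $2(i-s)$. As a shortest path between vertices of $N_s(x)$, it has length at most $2s$. Thus $i\le2s$, and the non-tree edge lies inside $N_{2s+1}(x)$. The vertex $w$ determines $f$ as its ancestor of depth $s$. By (2), the number of lost vertices of this kind is at most
$$2\sigma(\{x\},2s+1)=O(b^{4s}/n+\lambda).$$

*Case 2: $v_f$ is deep.* Fix a deep vertex $v$, and suppose that $v_f=v$ for $k\ge1$ lost vertices $f$. The union $H_1$ of their paths $\pi_f$ is connected. It is disjoint from the connected graph $H_2=G[C\cap N_{s-1}(x)]$. The edges from the $k$ lost vertices to their parents join $H_1$ to $H_2$. By (1), the resulting graph has cycle rank at least $k-1$.

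Each $\pi_f$ has length at most $s+D$ and so extends to a walk from $x$ to $v$ of length at most $2s+D$. The whole graph therefore lies within distance $s+\lceil D/2\rceil$ of $\{x,v\}$. By (2),
$$k\le1+\sigma(\{x,v\},s+\lceil D/2\rceil)=O(b^{2s+D}/n+\lambda).$$

Summing over the deep vertices and adding Case 1, we obtain
$$|L_s|\ge b|L_{s-1}|-O\big(b^{4s}/n+\lambda^4b^{2s+D}/n+\lambda^5\big).$$
Divide by $b^s$ and sum over $r<s\le R$. This gives
$$\frac{|L_R|}{b^R}\ge1-O\Big(\frac{b^{3R}}n+\frac{\lambda^4b^{R+D}}n+\frac{\lambda^5}{b^r}\Big)\ge1-O(b^{-3K_2})-o(1).$$
The implied constants do not depend on $K_2$. For large $K_2$ we thus have $|L_R|\ge b^R/2=\Omega(n^{1/3})$. ∎

The two bounds also determine the capacity of the closure system as a hypothesis class.

**Corollary 14.** *Whp the following hold.*

*(i) The convexity number of $G$ is $\Theta(n^{1/3})$.*

*(ii) For two fixed vertices, Algorithm 1 has coverage $\Theta(n^{-2/3})$. This is within a constant factor of the coverage of the best separation of any two training sets.*

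*(iii) There are $2^{\Theta(n^{1/3})}$ closed sets, and their VC-dimension is $\Theta(n^{1/3})$.*

*Proof.* Claims (i) and (ii) follow from Theorems 8 and 13. Non-empty closed sets are connected, and there are at most $nd^{2m}$ connected sets of size $m$. So Theorem 8 gives both upper bounds in (iii).

For the lower bounds, let $C$ be the value of $C_A$ after phase $R$ in the preceding proof. At most $2d\lambda^4$ vertices of $L_R$ have a deep neighbor. Each of the other $\Omega(n^{1/3})$ vertices of $L_R$ has its parent as its only neighbor in $C$. Deleting any subset of these vertices from $C$ leaves a closed set, so they are shattered. ∎

## 6 Concluding Remarks

In a random regular graph, closed set separation is governed by two scales. Full balls stop fitting into proper closed sets at size $n^{1/4+o(1)}$, and this determines the margin. Proper closed sets exist up to size $\Theta(n^{1/3})$, and this determines the coverage. The maximum margin algorithm reaches both limits. Up to a constant factor, its low coverage in this model is forced by the closure system.

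Several questions remain. Our proofs use regularity, and they do not cover the random trees with added edges used in [15]. Such graphs have pendant trees and hence large proper closed sets, so the natural question is whether the same exponents hold for their 2-cores. It would also be interesting to know how small the coverage of a *maximal* separation can be. This would decide whether the greedy algorithm of [14], which allows any order of the vertices, can lose a polynomial factor against Algorithm 1. Finally, we have not optimized the bound $\lambda^3$ on the cycle rank, and we leave open whether the error term $O(\log\log n)$ in the margin is needed for a fixed pair of vertices.
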